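# Path-Dependent SDEs: Unconditional Parameter Estimation from $4q+1$ Levels of the Expected Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semnani, Guan, Robeva and Lee proved that expected signature matching for linear signature SDEs has a root near the true parameter, provided that a certain Jacobian exists and is invertible. We remove these hypotheses and make the conclusion global. For an equation of order $q$ driven by Brownian motion, we show that the expected signature up to level $4q+1$, observed at an arbitrary and possibly unknown stopping time, determines the law of the solution. This holds in every dimension and at every parameter, and level $4q$ does not suffice. The drift and diffusion are recovered from two linear systems, without Picard iteration. The resulting estimator is always consistent, and it attains the rate $N^{-1/2}$ uniformly over bounded parameter sets, including degenerate and non-identifiable parameters. For general rough driving signals, we prove unconditional consistency at a finite level, which necessarily depends on the signal.

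## 1. Introduction

The evolution of a stochastic system often depends on its past. A flexible way to describe this dependence is through the *signature* $\mathbf Y_t$, the collection of iterated integrals of the time-augmented path up to time $t$. A *linear signature SDE of order $q$* [3, 1] is a Stratonovich equation
$$dY_t=A_\theta(\mathbf Y_t)\,dt+B_\theta(\mathbf Y_t)\circ dW_t \tag{1.1}$$
whose coefficients are linear in the first $q$ levels of $\mathbf Y_t$. Here $Y$ has $m$ components besides time, and $W$ is an $n$-dimensional Brownian motion. The class contains all SDEs with polynomial coefficients of degree at most $q$.

Building on Papavasiliou and Ladroue [2], Semnani, Guan, Robeva and Lee [1] estimate the true parameter $\theta_0$ from the average signature of $N$ trajectories. Their *Expected Signature Matching Method* equates this average with the expectation of the $r$th Picard iterate. Both sides are restricted to an event $E_\xi$ on which the driving noise is small. Their main result [1, Theorem 5.11] assumes that the restricted expected signature is differentiable at $\theta_0$ with invertible Jacobian. It concludes that, for large $r$ and $N$, the matching equations have some root near $\theta_0$.

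Several difficulties remain. No choice of words is shown to make the Jacobian invertible, and the examples in [1, Section 7] imply that sometimes none does. The equations have other roots, and the experiments in [1] select the one closest to the true parameter. At most a fraction $1/(m(n+1))$ of the coefficients may be unknown. Finally, $E_\xi$ is defined through the unobserved noise. Our first two contributions resolve these difficulties for (1.1) by using different matching equations. The third concerns general rough noise.

**Identification at a Sharp Level.** Let $[\theta_0]$ be the set of parameters whose solution has the same law as that of $\theta_0$. No method can distinguish its elements. Since solutions may explode, we observe the signature at a stopping time $\tau$, which the estimator need not know.

**Theorem 1.1.** (Informal) *For every $\theta_0$ and $\tau$, the first $4q+1$ levels of $\mathbb E[\mathbf Y_\tau]$ give an explicit system of quadratic equations whose real solution set is exactly $[\theta_0]$. For every $q$, the first $4q$ levels do not in general determine $[\theta_0]$.*

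The precise statements are Theorems 4.1 and 5.1. The general uniqueness theorems for expected signatures [5, 6] use all levels. Finite levels are known to suffice in particular models, such as mixed fractional Brownian motion [7]. We know of no earlier explicit level for signature SDEs, or for general SDEs with polynomial coefficients.

Itô's formula acts linearly on signatures, and [3, 4] use this to compute the expected signature from the coefficients. Using generator identities in the opposite direction is classical [8]. In particular, [9] estimates drift and then diffusion from linear systems, which in general do not have unique solutions. Our new ingredient is a family of path-dependent test functions that eliminates the diffusion and makes the remaining system positive for every model.

**Unconditional Consistency.** Inserting the empirical signature into the same equations gives an estimator $\hat\theta_N$, which we study in Theorem 4.2.

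**Theorem 1.2.** (Informal) *For every $\theta_0$, with all coefficients unknown, $\hat\theta_N$ converges almost surely to $[\theta_0]$. The mean squared error of the fitted drift and diffusion matrix is at most $C/N$, uniformly over bounded parameter sets.*

The uniformity needs an argument, because the linear systems change rank as $\theta_0$ varies. It follows from the inequalities of Section 3. Their proof uses ascending chains of Lie derivatives, a device known for polynomial ODEs [10].

**General Driving Signals.** Theorem 5.11 of [1] allows any random geometric rough path as the driver. In Section 6 we remove both of its hypotheses in that generality, using least squares over finitely many words. The argument adapts the Noetherian reasoning of [11, 12] and gives no explicit level.

Section 2 contains preliminaries. Appendix A lists the notation, and Appendix B proves the lemmas and propositions.

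## 2. Preliminaries

### 2.1. Linear Functionals of the Signature

Write $[m]=\{1,\dots,m\}$ and $[m]_0=\{0,\dots,m\}$, and let $Y^0_t=t$. Let $\mathcal P_k$ be the span of the tensors $e_I$, where $I$ is a word in $[m]_0$ of length at most $k$, and let $\mathcal P=\bigcup_k\mathcal P_k$. For $f\in\mathcal P$, set $f_t=\langle f,\mathbf Y_t\rangle$, where $\mathbf Y$ is the Stratonovich signature. Its initial value is $\mathbf 1=(1,0,0,\dots)$.

We write $f*g$ for the shuffle product, and $fe_i$ for the result of appending the letter $i$ to each word of $f$. Then
$$(f*g)_t=f_tg_t,\qquad (fe_i)_t=\int_0^tf_s\circ dY^i_s .$$
The linear map $\partial_i$ is defined by $\partial_i(e_Ie_k)=\delta_{ik}e_I$ and $\partial_ie_\emptyset=0$. The shuffle algebra is a graded polynomial algebra [19, Theorem 6.1], so degrees add under $*$.

### 2.2. Parametrized Signature SDEs

Fix $m,n,q\ge1$ and $T>0$, and let $X_t=(t,W_t)$. A parameter is an array $\theta=(\theta_{ij})_{i\in[m],j\in[n]_0}$ with entries in $\mathcal P_q$. The space of parameters is denoted by $\Theta$. With $\theta_{0j}=\delta_{0j}e_\emptyset$, equation (1.1) reads
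$$dY^i_t=\sum_{j=0}^n\langle\theta_{ij},\mathbf Y_t\rangle\circ dX^j_t,\qquad Y_0=0 .$$

As in [1], we define solutions through a lifted equation. The truncation $S$ of $\mathbf Y$ at level $2q+1$ satisfies
$$dS_t=\sum_{j=0}^nV_j(\theta,S_t)\circ dX^j_t,\qquad V_j(\theta,s)^{Ii}=s^I\langle\theta_{ij},s\rangle,\quad V_j^\emptyset=0,\quad S_0=\mathbf 1. \tag{2.1}$$
These vector fields are polynomial, so there is a unique strong solution up to an explosion time $\zeta>0$. For $R>1$, let $\rho_R=\inf\{t:|S_t|\ge R\}$. We write $\theta\in[\theta_0]$ if the solutions of (2.1) for $\theta$ and $\theta_0$, killed at explosion, have the same law.

The *characteristics* of $\theta$ are $c_\theta=(b_\theta,a_\theta)$, where for $i,k\in[m]$,
$$b^i_\theta=\theta_{i0}+\tfrac12\sum_{j\in[n]}\sum_{l\in[m]}\partial_l\theta_{ij}*\theta_{lj}\in\mathcal P_{2q-1},\qquad a^{ki}_\theta=\sum_{j\in[n]}\theta_{kj}*\theta_{ij}\in\mathcal P_{2q}. \tag{2.2}$$
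Suppose that $s$ is a truncated signature. Computing the Stratonovich correction and using the shuffle identity, we find that the Itô drift and diffusion coefficient of (2.1) at $s$ are
$$D_\theta(s)^{Ii}=s^I\langle b^i_\theta,s\rangle+\tfrac12\sum_{k\in[m]}\langle\partial_ke_I,s\rangle\langle a^{ki}_\theta,s\rangle,\qquad \Sigma_\theta(s)^{Ii}_j=s^I\langle\theta_{ij},s\rangle \tag{2.3}$$
for $i\in[m]$, while $D_\theta(s)^{I0}=s^I$ and $\Sigma_\theta(s)^{I0}=0$. Hence, if $M^i$ is the local martingale part of $Y^i$, then for all $f\in\mathcal P$ and $i\in[m]$,
$$(fe_i)_t=\int_0^tf_s\,dM^i_s+\int_0^t\Big(f*b^i_\theta+\tfrac12\sum_{k\in[m]}\partial_kf*a^{ki}_\theta\Big)_s\,ds . \tag{2.4}$$

**Definition 2.1.** A *window* for $\theta_0$ is a stopping time $\tau<\zeta$, with $0<\tau\le T$, such that $\sup_{t\le\tau}|S_t|$ has finite moments of all orders. The filtration may be any one in which $W$ is a Brownian motion. The pair $(\theta_0,\tau)$ is *$R$-bounded* if $|\theta_0|\le R$, $\tau\le\rho_R$ and $\mathbb E\tau\ge1/R$.

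For example, $T\wedge\rho_2$ is a window for every parameter, and it depends only on the observed path. As $\theta_0$ ranges over a bounded set, these pairs are $R$-bounded for a single $R$. The constant $T$ is a window whenever the required moments exist.

For any window and any $f\in\mathcal P$, the variable $\sup_{t\le\tau}|f_t|$ has all moments. This follows from (2.4) and the Burkholder–Davis–Gundy inequality, by induction on the degree.

## 3. Signature Functionals Along a Solution

Fix $\theta_0$ and a window $\tau$, and define a seminorm on $\mathcal P$ by
$$\|f\|^2=\mathbb E\int_0^\tau f_t^2\,dt .$$
For an array of elements of $\mathcal P$, we sum the squares over the entries. A constant is called *uniform* if it depends only on $m,n,q,T$ and $R$.

When the noise is degenerate, nonzero functionals can vanish along the solution. The next lemma describes them by finitely many derivatives at the starting point. For a word $J=j_1\cdots j_r$ in $[n]_0$, let $v_J(\theta,s)=V_{j_1}\cdots V_{j_r}s$, where the vector fields act as derivations on each coordinate of $s$.

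**Lemma 3.1.** *There is $\kappa=\kappa(m,n,q)\ge1$ with the following properties. For $f\in\mathcal P_{2q+1}$, set $\jmath f=(\langle f,v_J(\theta_0,\mathbf 1)\rangle)_{|J|\le\kappa}$, and let $\mathcal N=\ker\jmath$.*

1. *If $f\in\mathcal N$, then almost surely $f_t=0$ for all $t<\zeta$.*
2. *Almost surely, every $f\in\mathcal P_{2q+1}$ for which $f_t$ vanishes on some interval $[0,\varepsilon]$, $\varepsilon>0$, belongs to $\mathcal N$.*
3. *If $(\theta_0,\tau)$ is $R$-bounded, then $|\jmath f|\le C\|f\|$ and $\mathbb E\sup_{t\le T\wedge\rho_R}|f_t|^4\le C|\jmath f|^4$, with $C$ uniform.*

In particular, $\mathcal N$ is the kernel of $\|\cdot\|$ on $\mathcal P_{2q+1}$ for every window. We next state the inequalities behind the uniform rate. The second is of Markov type, since it bounds a functional by its own time integral.

**Proposition 3.2.** *There is $C$ such that for all $f\in\mathcal P_{2q+1}$, $g\in\mathcal P_{2q}$ and $k\in[m]$,*
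$$\mathbb E\sup_{t\le\tau}|f_t|^4\le C\|f\|^4,\qquad \|g\|\le C\|ge_0\|,\qquad \|ge_k\|\le C\|g\| .$$
*If $(\theta_0,\tau)$ is $R$-bounded, then $C$ is uniform.*

We measure the error of a parameter by
$$\Delta(\theta)=\|c_\theta-c_{\theta_0}\| .$$
This is the $L^2$ error of its drift and diffusion matrix along the true trajectories. It controls the distance between the two laws.

**Proposition 3.3.** *We have $\Delta(\theta)=0$ if and only if $\theta\in[\theta_0]$. Moreover, suppose that $(\theta_0,\tau)$ is $R$-bounded and $|\theta|\le R$. Then the solutions $S$ and $S'$ for $\theta_0$ and $\theta$ can be coupled so that*
$$\mathbb E\sup_{t\le T\wedge\rho_R\wedge\rho_R'}|S_t-S'_t|^2\le C\Delta(\theta),$$
*where $\rho'_R$ is the exit time of $S'$ and $C$ is uniform.*

Thus two parameters give the same law exactly when they satisfy the finitely many polynomial equations $\jmath(c_\theta-c_{\theta_0})=0$. This describes all the non-identifiability of which [1, Section 7] gives examples. For linear SDEs, related conditions appear in [14].

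For elliptic equations the kernel is trivial. Statements of the following kind are known; see [13] for results at a fixed terminal time.

**Lemma 3.4.** *If the matrix $\langle a_{\theta_0},\mathbf 1\rangle$ is invertible, then $\|\cdot\|$ is a norm on $\mathcal P$.*

## 4. Exact Expected Signature Matching

### 4.1. The Matching Equations

For a truncated tensor $\mu$, write
$$(f,g)_\mu=\langle(f*g)e_0,\mu\rangle .$$
If $\mu=\mathbb E[\mathbf Y_\tau]$, then $(f,g)_\mu=\mathbb E\int_0^\tau f_tg_t\,dt$. Our test functions are
$$Hg=(Te_\emptyset-e_0)*(ge_0),\qquad\text{so that}\qquad (Hg)_t=(T-t)\int_0^tg_s\,ds .$$

They have two properties. First, every word of $Hg$ ends in $0$, so $\partial_kHg=0$ for $k\in[m]$. The diffusion matrix therefore disappears from (2.4) when $f=Hg$. Second, with $G=ge_0$, integration by parts gives on every path
$$\int_0^\tau(Hg)_t\,g_t\,dt=\tfrac12(T-\tau)G_\tau^2+\tfrac12\int_0^\tau G_t^2\,dt\ \ge\ \tfrac12\int_0^\tau G_t^2\,dt . \tag{4.1}$$
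We also have $\|Hg\|\le T^2\|g\|$, by the Cauchy–Schwarz inequality.

The *matching equations* for the unknowns $b^i\in\mathcal P_{2q-1}$ and $a^{ki}\in\mathcal P_{2q}$, with $i,k\in[m]$, are
$$(Hg,b^i)_\mu=\langle(Hg)e_i,\mu\rangle\qquad\text{for all }g\in\mathcal P_{2q-1}, \tag{4.2}$$
$$(he_k,b^i)_\mu+\tfrac12(h,a^{ki})_\mu=\langle he_ke_i,\mu\rangle\qquad\text{for all }h\in\mathcal P_{2q}. \tag{4.3}$$
These are square linear systems, to be solved one after the other. Since $Hg$ and $he_k$ lie in $\mathcal P_{2q+1}$, only the levels of $\mu$ up to $4q+1$ occur. Substituting $(b,a)=c_\theta$ gives equations of degree at most two in $\theta$.

**Theorem 4.1.** *Let $\theta_0\in\Theta$, let $\tau$ be a window for $\theta_0$, and let $\mu=\mathbb E[\mathbf Y_\tau]$. Then $c_\theta$ solves (4.2)–(4.3) if and only if $\theta\in[\theta_0]$. Consequently, if two parameters, each with its own window, have the same expected signature up to level $4q+1$, then their solutions have the same law.*

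*Proof.* Evaluate (2.4) at $\tau$, for $f=Hg$ and for $f=he_k$, and take expectations. The stochastic integrals have mean zero, so $c_{\theta_0}$ solves the system. If $\Delta(\theta)=0$, then $c_\theta$ also solves it, by Cauchy–Schwarz.

Conversely, suppose that $c_\theta$ is a solution. Put $\beta=b^i_\theta-b^i_{\theta_0}$ and $\alpha=a^{ki}_\theta-a^{ki}_{\theta_0}$. Subtracting the two copies of (4.2) and taking $g=\beta$ gives $(H\beta,\beta)_\mu=0$. By (4.1), $\int_0^t\beta_s\,ds$ vanishes on $[0,\tau]$ almost surely, so $\|\beta\|=0$. Now (4.3) with $h=\alpha$ gives
$$\tfrac12\|\alpha\|^2=-(\alpha e_k,\beta)_\mu=0 .$$
Hence $\Delta(\theta)=0$, and Proposition 3.3 proves the equivalence. For the last assertion, each of the two parameters solves the same system. ∎

### 4.2. Empirical Estimator

Let $(\mathbf Y^{(l)},\tau_l)$, $l\ge1$, be independent copies of $(\mathbf Y,\tau)$. The only data we use are the first $4q+1$ levels of
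$$\hat\mu_N=\frac1N\sum_{l=1}^N\mathbf Y^{(l)}_{\tau_l}.$$
Write $(f,g)_N=(f,g)_{\hat\mu_N}$ and $\|f\|_N^2=(f,f)_N\ge0$.

Let $\mathcal K\subset\Theta$ be a compact set containing $\theta_0$. It may be a full ball, or it may fix any coefficients that are known. The estimator is computed in two steps.

1. Solve (4.2)–(4.3) with $\mu=\hat\mu_N$, obtaining $\hat c_N=(\hat b,\hat a)$.
2. Let $\hat\theta_N$ be any measurable minimizer of $\|c_\theta-\hat c_N\|_N$ over $\mathcal K$.

The first step estimates the drift and the diffusion matrix by linear algebra. The second expresses them in the original parametrization.

### 4.3. Consistency

**Theorem 4.2.** *For every $\theta_0\in\mathcal K$ and every window $\tau$, the following hold.*

1. *Almost surely, for every $N\ge1$, the solution $\hat c_N$ exists and is unique modulo $\mathcal N$.*
2. *Almost surely, $\|\hat c_N-c_{\theta_0}\|\to0$ and $\operatorname{dist}(\hat\theta_N,[\theta_0])\to0$.*
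3. *For all $N\ge1$,*
$$\mathbb E\,\Delta(\hat\theta_N)^2\le C/N .$$
*If $(\theta_0,\tau)$ is $R$-bounded and $\mathcal K\subset\{|\theta|\le R\}$, then $C$ depends only on $m,n,q,T$ and $R$.*

*Proof.* For $f\in\mathcal P_{2q+1}$, let $U^i(f)$ be the average of $\int_0^\tau f_t\,dM^i_t$ over the $N$ samples. Put $\beta=\hat b^i-b^i_{\theta_0}$ and $\alpha=\hat a^{ki}-a^{ki}_{\theta_0}$. By (2.4), the empirical equations are equivalent to
$$(Hg,\beta)_N=U^i(Hg),\qquad (he_k,\beta)_N+\tfrac12(h,\alpha)_N=U^i(he_k) \tag{4.4}$$
for all $g\in\mathcal P_{2q-1}$ and $h\in\mathcal P_{2q}$.

*Existence.* The maps $g\mapsto Hg$ and $h\mapsto he_k$ are bounded for $\|\cdot\|$, so they send elements of $\mathcal N$ into $\mathcal N$. By Lemma 3.1(1), the equations (4.4) therefore descend to the quotients by $\mathcal N$. By Lemma 3.1(2) for the first sample, and by (4.1), almost surely $(Hg,g)_N>0$ and $(h,h)_N>0$ for all $g,h\notin\mathcal N$. Both square systems are thus invertible on the quotients. This proves (1).

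*Sampling errors.* Choose $u_1,\dots,u_d\in\mathcal P_{2q+1}$ whose classes form an orthonormal basis of $\mathcal P_{2q+1}/\mathcal N$ for $\|\cdot\|$. Define
$$\eta^2=\sum_{r,s}\big((u_r,u_s)_N-\delta_{rs}\big)^2,\qquad \nu^2=\sum_{i,r}U^i(u_r)^2 .$$
For $f,g\in\mathcal P_{2q+1}$, we then have
$$|(f,g)_N-(f,g)_\mu|\le\eta\|f\|\|g\|,\qquad |U^i(f)|\le\nu\|f\|, \tag{4.5}$$
where $\mu=\mathbb E[\mathbf Y_\tau]$.

Each term of $\eta^2$ and $\nu^2$ is the square of an average of $N$ centered i.i.d. variables. The variances of these variables are at most
$$T^2\,\mathbb E\sup_{t\le\tau}(u_r)_t^2(u_s)_t^2\qquad\text{and}\qquad T\,\mathbb E\sup_{t\le\tau}(u_r)_t^2(a^{ii}_{\theta_0})_t,$$
respectively. Both are bounded by Proposition 3.2 and Cauchy–Schwarz. Since $d\le\dim\mathcal P_{2q+1}$, we obtain
$$\mathbb E[\eta^2+\nu^2]\le C/N. \tag{4.6}$$
By the strong law of large numbers, $\eta,\nu\to0$ almost surely.

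*Error of the characteristics.* By (4.1) and Proposition 3.2, there is $\gamma>0$ such that $(Hg,g)_\mu\ge\gamma\|g\|^2$ on $\mathcal P_{2q-1}$. Set $\eta_0=\min\{1/2,\gamma/(2T^2)\}$, and work on the event $\{\eta\le\eta_0\}$. Taking $g=\beta$ in (4.4) and using (4.5) gives
$$\tfrac\gamma2\|\beta\|^2\le(H\beta,\beta)_N=U^i(H\beta)\le T^2\nu\|\beta\| .$$
Taking $h=\alpha$ and using the third inequality of Proposition 3.2 gives
$$\tfrac14\|\alpha\|^2\le\tfrac12(\alpha,\alpha)_N=U^i(\alpha e_k)-(\alpha e_k,\beta)_N\le C\|\alpha\|\big(\nu+\|\beta\|\big).$$
Hence $\|\hat c_N-c_{\theta_0}\|\le C\nu$.

*Error of the parameter.* Since $\theta_0\in\mathcal K$, minimality gives
$$\|c_{\hat\theta_N}-c_{\theta_0}\|_N\le2\|\hat c_N-c_{\theta_0}\|_N .$$
When $\eta\le1/2$, we have $\frac12\|f\|^2\le\|f\|_N^2\le\frac32\|f\|^2$. Therefore
$$\Delta(\hat\theta_N)\le C\nu\quad\text{on }\{\eta\le\eta_0\}.$$
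The function $\Delta$ is continuous on the compact set $\mathcal K$, and its zero set there is $[\theta_0]\cap\mathcal K$. This proves (2).

Finally, Chebyshev's inequality and (4.6) give
$$\mathbb E\,\Delta(\hat\theta_N)^2\le C\,\mathbb E\nu^2+\eta_0^{-2}\,\mathbb E\eta^2\,\max_{\mathcal K}\Delta^2\le C/N .$$
In the $R$-bounded case, the constant of Proposition 3.2 is uniform. So are the bounds on $(a^{ii}_{\theta_0})_t$ for $t\le\tau$ and on $\max_{\mathcal K}\Delta$. All the constants above are then uniform, which proves (3). ∎

**Remark 4.3.** The rate is optimal. Take $dY^1=\pm N^{-1/2}dt+dW^1$ and $\tau=T\wedge\rho_2$. By Girsanov's theorem, the laws of the two samples have relative entropy at most $2T$. By Lemma 3.1(3), the corresponding errors satisfy $\Delta_\pm(\theta)\ge C^{-1}|\langle b^1_\theta,\mathbf 1\rangle\mp N^{-1/2}|$. Le Cam's two-point bound shows that every estimator has mean squared error at least a constant times $1/N$ for one of the two signs.

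Under a Cholesky normalization, every coefficient is recovered at this rate.

**Corollary 4.4.** *Let $m=n$. Suppose that for every $\theta\in\mathcal K$, the array $(\theta_{ij})_{i,j\in[m]}$ is lower triangular and $\langle\theta_{jj},\mathbf 1\rangle>0$ for all $j\in[m]$. Then $\mathbb E|\hat\theta_N-\theta_0|^2=O(1/N)$.*

*Proof.* By Lemma 3.4, it suffices to show that $|\theta-\theta_0|\le C|c_\theta-c_{\theta_0}|$ on $\mathcal K$. For $i\ge j$,
$$a^{ij}_\theta=\theta_{ij}*\theta_{jj}+\sum_{1\le k<j}\theta_{ik}*\theta_{jk}.$$
Solve these relations column by column, starting with the diagonal entry, and solve for each entry level by level. The only non-polynomial operations are a square root, which gives $\langle\theta_{jj},\mathbf 1\rangle$, and division by that number. It is bounded away from zero on $\mathcal K$, so every step is Lipschitz. Then (2.2) recovers $\theta_{i0}$ from $b^i_\theta$. ∎

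## 5. Non-identifiability of the Law from Level $4q$

The level in Theorem 4.1 cannot be lowered, even for scalar Gaussian martingales.

**Theorem 5.1.** *Let $q\ge1$, $T>0$, $m=1$ and $n=2$. There are parameters $\theta_\varepsilon$ of order $q$ and windows $\tau_\varepsilon$, indexed by an open interval, such that the solutions have pairwise different laws and their expected signatures agree up to level $4q$. Each pair $(\theta_\varepsilon,\tau_\varepsilon)$ can be taken $R$-bounded for some $R$.*

*Proof.* Let $\pi$ be the monic polynomial of degree $2q$ that is orthogonal to all polynomials of lower degree in $L^2([0,T],(T-t)\,dt)$. Choose $\varepsilon_1>0$ such that $a_\varepsilon=1+\varepsilon\pi$ is positive on $\mathbb R$ for $0\le\varepsilon\le\varepsilon_1$. Then $a_\varepsilon=\sigma_1^2+\sigma_2^2$ for real polynomials $\sigma_1,\sigma_2$ of degree at most $q$. We regard polynomials in $t$ as elements of $\mathcal P$ of the same degree. Thus
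$$dY^1=\sigma_1(t)\,dW^1+\sigma_2(t)\,dW^2$$
defines a parameter $\theta_\varepsilon$ of order $q$ with characteristics $(0,a_\varepsilon)$. These laws differ, because their quadratic variations do.

After deterministic time-dependent rotations of the noise, we can realize all the solutions on one filtered space as $Y^{\varepsilon,1}=\int\sqrt{a_\varepsilon}\,dB$, for a single Brownian motion $B$. Let $\mathcal T$ be the set of stopping times with values in $(0,T]$. Each $\tau\in\mathcal T$ is a window for every $\theta_\varepsilon$. By (2.4) and induction on the level, $\mathbb E[\mathbf Y^\varepsilon_\tau]$ is continuous in $\varepsilon$.

Let $\mathcal C_\varepsilon$ be the convex hull of the tensors $\mathbb E[\mathbf Y^\varepsilon_\tau]$, $\tau\in\mathcal T$, truncated at level $4q$. Every point of $\mathcal C_\varepsilon$ comes from a window, obtained by choosing among finitely many stopping times through an independent draw at time zero. We will find a point common to the sets $\mathcal C_\varepsilon$ for an interval of $\varepsilon$.

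For $0<s<t\le T$ and $F\in\mathcal F_s$, let $\tau_F$ equal $t$ on $F$ and $s$ elsewhere. If $\ell\in\mathcal P$ and $\mathbb E\ell_{\tau_F}$ is the same for all such times, then $\ell_t$ is a martingale on $(0,T]$, so its drift vanishes.

*Step 1: the affine hull.* Let $\varepsilon>0$. By the preceding observation and optional stopping, $\ell\in\mathcal P_{4q}$ is constant on $\mathcal C_\varepsilon$ exactly when its drift vanishes. Write $\ell=\ell_0e_\emptyset+ge_0+fe_1$ with $f,g\in\mathcal P_{4q-1}$. By (2.4) and Lemma 3.4, the condition is
$$g=-\tfrac12\,\partial_1f*a_\varepsilon .$$
As $a_\varepsilon$ has degree exactly $2q$, such a $g$ exists in $\mathcal P_{4q-1}$ if and only if $\partial_1f\in\mathcal P_{2q-1}$. Hence the affine hull $\mathcal A_\varepsilon$ of $\mathcal C_\varepsilon$ is defined by $\mu^\emptyset=1$ and
$$\langle fe_1,\mu\rangle=\tfrac12(\partial_1f,\,1+\varepsilon\pi)_\mu\quad\text{for all }f\in\mathcal P_{4q-1}\text{ with }\partial_1f\in\mathcal P_{2q-1}. \tag{5.1}$$
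The words on the left end in $1$, and those on the right end in $0$. Independent choices of $f$ therefore give independent equations, and $\dim\mathcal A_\varepsilon$ does not depend on $\varepsilon>0$.

*Step 2: a point at which (5.1) does not depend on $\varepsilon$.* Define a linear map $\Lambda$, with values in the dual of $\mathcal P_{2q-1}$, by $(\Lambda\mu)(v)=(v,\pi)_\mu$. We claim that $0$ is an interior point of $\Lambda\mathcal C_0$.

If not, there is a nonzero $v\in\mathcal P_{2q-1}$ such that $\ell=(v*\pi)e_0$ satisfies $\mathbb E\ell_\tau\ge0$ for all $\tau\in\mathcal T$, when $Y^1=B$. By (2.4) and induction, $\mathbb Ev_t$ is a polynomial in $t$ of degree at most $2q-1$. Therefore
$$\int_0^T\mathbb E\ell_t\,dt=\int_0^T(T-t)\,\pi(t)\,\mathbb Ev_t\,dt=0 ,$$
which forces $\mathbb E\ell_t=0$ for all $t\le T$. The nonnegative numbers $\mathbb E\ell_{\tau_F}$ and $\mathbb E\ell_{\tau_{F^c}}$ have sum $\mathbb E\ell_s+\mathbb E\ell_t=0$, so both vanish. Thus the drift $\pi(t)v_t$ vanishes, and Lemma 3.4 gives $v=0$. This contradiction proves the claim.

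It follows that $0$ is interior to the convex hull of finitely many points $\Lambda\mathbb E[\mathbf Y^0_\tau]$. By continuity, $0$ is interior to $\Lambda\mathcal C_{\varepsilon_0}$ for some $\varepsilon_0\in(0,\varepsilon_1)$. A linear map sends the relative interior of a convex set onto the relative interior of its image [17, Theorem 6.6]. Hence there is $\mu$ in the relative interior of $\mathcal C_{\varepsilon_0}$ with $\Lambda\mu=0$. By (5.1), this $\mu$ belongs to $\mathcal A_\varepsilon$ for every $\varepsilon\in(0,\varepsilon_1]$.

*Step 3: perturbation.* Choose a simplex in $\mathcal C_{\varepsilon_0}$ of dimension $\dim\mathcal A_{\varepsilon_0}$ that contains $\mu$ in its relative interior. Each vertex is a finite convex combination of tensors $\mathbb E[\mathbf Y^{\varepsilon_0}_\tau]$. Keep the weights and the stopping times, and vary $\varepsilon$. The vertices move continuously and lie in $\mathcal C_\varepsilon$.

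For $\varepsilon$ near $\varepsilon_0$, they remain affinely independent, so they span $\mathcal A_\varepsilon$, which contains $\mu$. The barycentric coordinates of $\mu$ are continuous in $\varepsilon$ and stay positive. Hence $\mu\in\mathcal C_\varepsilon$.

For each such $\varepsilon$, the same argument allows us to replace the finitely many times $\tau$ by $\tau\wedge\rho_R$ with $R$ large. This gives the last assertion. ∎

The theorem uses the freedom to choose the window. For the particular window $\tau=T$ we do not determine the optimal level, but the next example places it between $2q+2$ and $4q+1$.

**Example 5.2.** Let $m=n=2q+1$, let $Y^i=W^i$ for $i\in[2q]$, and let
$$dY^m=(Y^1\cdots Y^q\pm Y^{q+1}\cdots Y^{2q})\circ dW^m .$$
The two signs give different laws. Negating any one of $Y^1,\dots,Y^{2q}$ exchanges these laws, and negating $Y^m$ preserves each of them. A word whose expectation at time $T$ distinguishes them must therefore contain each of $1,\dots,2q$ an odd number of times. It must also contain $m$, an even number of times. Its length is at least $2q+2$.

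## 6. General Driving Signals

We now adopt the setting of [1, Theorem 5.11]. The driver $\mathbf X$ is any random time-augmented geometric $p$-rough path, and $E_\xi=\{d_p(\mathbf X,\mathbf 0)<\xi\}$. Let $\mathcal K$ be a compact subset of the set $\Theta_\xi$ of admissible parameters defined there. By [1, Proposition 4.1], for $\theta\in\mathcal K$ the solution exists on $[0,T]$ on the event $E_\xi$, and its first $q$ levels are bounded by a constant $M$.

For a word $I$ of any length, put
$$P^I(\theta)=\mathbb E[\mathbf Y^I_{\theta,T}\,\chi_{E_\xi}],$$
and let $\hat P^I_N$ be the corresponding empirical average at $\theta_0$. Let $[\theta_0]_\xi$ be the set of $\theta\in\mathcal K$ for which $\mathbf Y_{\theta,T}\chi_{E_\xi}$ has the same law as at $\theta_0$.

Let $P^I_r$ be any continuous functions converging uniformly on $\mathcal K$ to $P^I$. For $|I|\le q$, the Picard polynomials of [1] have this property. A superscript $\le L$ denotes the vector indexed by the words of length at most $L$.

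**Theorem 6.1.** *There is a level $L$, independent of $\theta_0\in\mathcal K$, with the following property. Let $\theta_{r,N}$ be any measurable minimizer of $|P_r^{\le L}(\theta)-\hat P_N^{\le L}|$ over $\mathcal K$. Then, almost surely, $\operatorname{dist}(\theta_{r,N},[\theta_0]_\xi)\to0$ as $r,N\to\infty$. Moreover, for every word $I$,*
$$\mathbb E|P^I(\theta_{r,N})-P^I(\theta_0)|^2\le C_I\,(N^{-1}+\delta_r^2),\qquad \delta_r=\max_{\mathcal K}|P_r^{\le L}-P^{\le L}|,$$
*where $C_I$ does not depend on $\theta_0$.*

*Proof.* We first show that all the $P^I$ extend holomorphically to a single complex neighborhood $\Omega$ of $\mathcal K$. Allow complex parameters and states in the lifted equation at level $q$, and cut off the vector fields smoothly outside the ball of radius $M+2$. Solutions of rough differential equations are locally Lipschitz in the vector fields and the driver, uniformly over drivers of bounded $p$-variation [15, Theorem 10.26]. Hence, if $\Omega$ is small enough, the solutions for $\theta\in\Omega$ stay in the ball of radius $M+1$ on $E_\xi$. Each signature coordinate is then bounded on $\Omega\times E_\xi$.

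Approximate a given driver by smooth paths. Eventually the approximate solutions stay in the ball of radius $M+2$ for all $\theta\in\Omega$. They then solve polynomial ODEs, so their signatures are holomorphic in $\theta$. Holomorphy passes to the bounded limit, and then to the expectation.

The functions $P^I(\theta)-P^I(\theta')$ with $|I|\le L$ generate a coherent ideal sheaf on $\Omega^2$, which increases with $L$. An increasing sequence of coherent ideal sheaves is stationary on every compact set [16, Chapter II, §3]. Choose $L$ at which it stabilizes on $\mathcal K^2$. Near each point of $\mathcal K^2$, every difference $P^I(\theta)-P^I(\theta')$ is a holomorphic combination of the generators. By compactness,
$$|P^I(\theta)-P^I(\theta')|\le C_I\,|P^{\le L}(\theta)-P^{\le L}(\theta')|\quad\text{on }\mathcal K^2. \tag{6.1}$$

The coordinates are bounded and satisfy the shuffle identity, so their expectations determine their joint law. Thus, by (6.1), $[\theta_0]_\xi$ is the zero set of $P^{\le L}-P^{\le L}(\theta_0)$ in $\mathcal K$. Minimality gives
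$$|P^{\le L}(\theta_{r,N})-P^{\le L}(\theta_0)|\le2\delta_r+2|\hat P_N^{\le L}-P^{\le L}(\theta_0)| .$$
The last term tends to zero almost surely, and its second moment is at most $C/N$. Compactness of $\mathcal K$ gives the convergence, and (6.1) gives the bound. ∎

Under the hypotheses of [1, Theorem 5.11], the point $\theta_0$ is isolated in $[\theta_0]_\xi$. Taking $\mathcal K$ to be a small ball then gives convergence to $\theta_0$ itself.

**Example 6.2.** No level works for all drivers. Given $L$, let $Z$ have density $(1+\Pi)/2$ on $[-1,1]$, where $\Pi$ is a Legendre polynomial of odd degree greater than $L$. Let $X^1_t=Zt$ and $dY^1=\theta\,dX^1$, with $T$ so small that $E_\xi$ is certain. The law of $Z$ is not symmetric, but its odd moments up to order $L$ vanish. Hence $\theta=\pm1$ give different laws with the same expected signature up to level $L$.

## Appendix A. Notation and Conventions

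| Symbol | Description |
|---|---|
| $\mathcal P_k$ | linear functionals of the first $k$ signature levels |
| $f*g,\ fe_i,\ \partial_if$ | shuffle product, appending a letter, removing a final letter |
| $S,\ \rho_R$ | signature up to level $2q+1$, and its exit time |
| $c_\theta=(b_\theta,a_\theta)$ | Itô drift and diffusion matrix |
| $\jmath,\ \mathcal N$ | derivatives at the starting point, and their kernel |
| $\Delta(\theta)$ | error of $c_\theta$ along the true solution |
| $[\theta_0]$ | parameters giving the same law as $\theta_0$ |

The value of $C$ may change from line to line.

## Appendix B. Proofs of Lemmas and Propositions

*Proof of Lemma 3.1.* The vectors $v_J$ lie in a free module of finite rank over $\mathbb R[\theta,s]$. By Hilbert's basis theorem, there is $\kappa\ge1$ such that those with $|J|\le\kappa$ generate all the others. Thus there are polynomial matrices $A_j(\theta,s)$ with
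$$V_jv_J=v_{jJ}=\sum_{|J'|\le\kappa}A_j^{JJ'}v_{J'}\qquad(|J|\le\kappa).$$
For $|J|<\kappa$, we choose $A_j^{JJ'}=1$ if $J'=jJ$, and $0$ otherwise.

Fix $R$. Multiply the vector fields in (2.1) by a smooth compactly supported function equal to $1$ near $\{|s|\le R\}$. Let $\bar S$ be the resulting bounded global solution, which agrees with $S$ up to $\rho_R$. Let $\Gamma$ solve
$$d\Gamma_t=\sum_{j=0}^nA_j(\theta_0,\bar S_t)\,\Gamma_t\circ dX^j_t,\qquad\Gamma_0=\mathrm{Id}.$$
In Itô form this is a linear equation with bounded coefficients. Standard SDE estimates show that $\mathbb E\sup_{t\le T}|\Gamma_t|^4$ is bounded for $|\theta_0|\le R$. They also show that $\Gamma$ depends continuously on $\theta_0$, uniformly on $[0,T]$ in probability.

For $f\in\mathcal P_{2q+1}$, set $Z^J_t=\langle f,v_J(\theta_0,S_t)\rangle$. By the chain rule, $Z$ solves the same linear equation up to $\rho_R$, with $Z_0=\jmath f$. Writing $\Gamma^J$ for the rows of $\Gamma$, we obtain
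$$Z^J_t=\Gamma^J_t\,\jmath f,\qquad\text{and in particular}\qquad f_t=\Gamma^\emptyset_t\,\jmath f\qquad(t\le\rho_R). \tag{B.1}$$
As $R$ is arbitrary, this proves (1). It also proves the second inequality in (3).

We next use the Doob–Meyer argument familiar from the probabilistic proof of Hörmander's theorem. For $|J|<\kappa$,
$$d\Gamma^J=\sum_{j=0}^n\Gamma^{jJ}\circ dX^j .$$
Choose deterministic partitions along which the Riemann sums for all the covariations $[\Gamma^J,W^j]$ and integrals $\int\Gamma^{jJ}\circ dW^j$ converge locally uniformly, almost surely.

On this event, suppose that $\Gamma^Jz=0$ on $[0,\varepsilon]$ for some vector $z$. For $j\in[n]$ and $t\le\varepsilon$, we have $\int_0^t\Gamma_s^{jJ}z\,ds=[\Gamma^J,W^j]_t\,z=0$. So $\Gamma^{jJ}z=0$ on $[0,\varepsilon]$. The corresponding Stratonovich integrals vanish, and hence $\Gamma^{0J}z=0$ there as well.

By induction, $\Gamma^\emptyset z=0$ on $[0,\varepsilon]$ implies $z=\Gamma_0z=0$. Together with (B.1), this proves (2). It also shows that the least eigenvalue $\lambda(\theta_0)$ of
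$$\int_0^\varepsilon(\Gamma^\emptyset_t)^{\top}\Gamma^\emptyset_t\,dt$$
is almost surely positive.

Now let $(\theta_0,\tau)$ be $R$-bounded, and put $\varepsilon=1/(2R)$ and $p_0=1/(2RT)$. From $1/R\le\mathbb E\tau\le\varepsilon+T\,\mathbb P(\tau\ge\varepsilon)$, we get $\mathbb P(\tau\ge\varepsilon)\ge p_0$.

The laws of $\lambda(\theta)$, for $|\theta|\le R$, form a continuous image of a compact set in the space of probability measures on $(0,\infty)$. They are therefore tight. So there is a uniform $\lambda_0>0$ such that $\mathbb P(\lambda(\theta)<\lambda_0)\le p_0/2$ for all these $\theta$. By (B.1),
$$\|f\|^2\ge\lambda_0\,|\jmath f|^2\,\mathbb P\big(\tau\ge\varepsilon,\ \lambda(\theta_0)\ge\lambda_0\big)\ge\tfrac12\lambda_0p_0\,|\jmath f|^2 .$$
This completes the proof of (3). ∎

*Proof of Proposition 3.2.* After taking a fourth root in the first inequality, each of the three compares two seminorms on a finite-dimensional space. In each case the left side vanishes whenever the right side does. A constant therefore exists for every window.

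Suppose now that the pair is $R$-bounded. The first inequality is contained in Lemma 3.1(3).

For the second, apply (B.1) to $f=ge_0$ and the one-letter word $J=(0)$. By (2.1), $Z^{(0)}_t=g_t$. Hence
$$\|g\|\le C|\jmath(ge_0)|\le C\|ge_0\| .$$

For the third, let $Z$ be associated with $f=g$. Then
$$(ge_k)_t=\int_0^tg_s\,dM^k_s+\int_0^t\Big(g_s\,(b^k_{\theta_0})_s+\tfrac12\sum_{j\in[n]}Z^{(j)}_s\langle(\theta_0)_{kj},S_s\rangle\Big)ds .$$
The coefficients of the equation are uniformly bounded before $\rho_R$. By Doob's inequality and (B.1), $\|ge_k\|\le C|\jmath g|\le C\|g\|$. ∎

*Proof of Proposition 3.3.* We begin with the coupling. Let $\sigma,\sigma'$ be $m\times n$ matrices, and put $a=\sigma\sigma^\top$ and $a'=\sigma'\sigma'^\top$. Write $|\cdot|$ for the Frobenius norm and $|\cdot|_1$ for the trace norm. Then
$$\min_{O\in O(n)}|\sigma'O-\sigma|^2=\operatorname{tr}a+\operatorname{tr}a'-2|\sigma^\top\sigma'|_1\le|\sqrt a-\sqrt{a'}|^2\le|a-a'|_1 .$$
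The first inequality follows from the polar decomposition, and the second is the Powers–Størmer inequality [18].

Apply this to the diffusion coefficients of $\theta_0$ and $\theta$, both evaluated at $S_t$. Let $O_t$ be a minimizer, chosen as a Borel function of $S_t$, and set $O_t=\mathrm{Id}$ after $\zeta$. By Lévy's theorem, $W'=\int O\,dW$ is a Brownian motion. Let $S'$ solve (2.1) with parameter $\theta$ and noise $W'$.

Put $\delta_t=|(c_\theta-c_{\theta_0})_t|$. By (2.3), before time $\rho_R\wedge\rho'_R$ we have
$$|D_\theta(S'_t)-D_{\theta_0}(S_t)|^2+|\Sigma_\theta(S'_t)O_t-\Sigma_{\theta_0}(S_t)|^2\le C\big(|S'_t-S_t|^2+\delta_t\big).$$
Here we used that $\delta_t$ is bounded, so that $\delta_t^2\le C\delta_t$. Doob's inequality, Gronwall's lemma and Lemma 3.1(3) now give
$$\mathbb E\sup_{t\le T\wedge\rho_R\wedge\rho'_R}|S_t-S'_t|^2\le C\,\mathbb E\int_0^{T\wedge\rho_R}\delta_t\,dt\le C\Delta(\theta).$$

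Suppose that $\Delta(\theta)=0$ for some window. By Lemma 3.1, $\delta_t=0$ for all $t<\zeta$. The coupling does not depend on $T$ or $R$, so the first inequality in the last display shows that $S'=S$. Thus $\theta\in[\theta_0]$.

Conversely, suppose that the laws agree, and stop the canonical process at $\rho_R$. Under the common law, both $Y^i-\int b^i_\theta\,dt$ and $Y^i-\int b^i_{\theta_0}\,dt$ are continuous martingales. Their difference has finite variation, so it vanishes. Likewise, $[Y^k,Y^i]$ equals both $\int a^{ki}_\theta\,dt$ and $\int a^{ki}_{\theta_0}\,dt$. Letting $R\to\infty$ gives $\Delta(\theta)=0$. ∎

*Proof of Lemma 3.4.* We show, by induction on the degree, that $f=0$ if almost surely $f_t$ vanishes on some initial interval. The constant term of $f$ is $f_0=0$, which settles degree zero.

The quadratic variation of $f_t$ has density
$$\sum_{k,l\in[m]}(\partial_kf)_t\,(a^{kl}_{\theta_0})_t\,(\partial_lf)_t ,$$
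and the matrix $(a_{\theta_0})_t$ is positive definite near time zero. So each $(\partial_kf)_t$ with $k\in[m]$ vanishes on an initial interval, and $\partial_kf=0$ by induction. Thus $f=(\partial_0f)e_0$. Differentiating in time and using the induction hypothesis once more gives $\partial_0f=0$. ∎

## References

1. P. Semnani, V. Guan, E. Robeva and D. Lee. Path-dependent SDEs: solutions and parameter estimation. arXiv:2505.22646, 2025.
2. A. Papavasiliou and C. Ladroue. Parameter estimation for rough differential equations. *Ann. Statist.* 39, 2011.
3. C. Cuchiero, S. Svaluto-Ferro and J. Teichmann. Signature SDEs from an affine and polynomial perspective. *Electron. J. Probab.*, 2026; arXiv:2302.01362.
4. C. Cuchiero, F. Primavera and S. Svaluto-Ferro. Entire sig-jump-diffusions, their expected signature and applications to score-based generative modeling. arXiv:2611.16995, 2026.
5. I. Chevyrev and T. Lyons. Characteristic functions of measures on geometric rough paths. *Ann. Probab.* 44, 2016.
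6. I. Chevyrev and H. Oberhauser. Signature moments to characterize laws of stochastic processes. *J. Mach. Learn. Res.* 23, 2022.
7. C. Cai. Truncated signature information for mixed fractional Brownian paths. arXiv:2606.09121, 2026.
8. L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.
9. S. Kalliadasis, S. Krumscheid and G. A. Pavliotis. A new framework for extracting coarse-grained models from time series with multiscale structure. *J. Comput. Phys.* 296, 2015.
10. D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.
11. M. Belkin and K. Sinha. Polynomial learning of distribution families. arXiv:1004.4864, 2010.
12. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
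13. A. Bourdon, B. Jourdain and H. Andrès. Linear independence properties of the signature components of time-augmented stochastic processes. arXiv:2601.10545, 2026.
14. Y. Wang, X. Geng, W. Huang, B. Huang and M. Gong. Generator identification for linear SDEs with additive and multiplicative noise. arXiv:2310.19491, 2023.
15. P. K. Friz and N. B. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.
16. J.-P. Demailly. *Complex Analytic and Differential Geometry.* Online book, 2012.
17. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
18. R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
19. C. Reutenauer. *Free Lie Algebras.* Oxford University Press, 1993.
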